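# Convergence of an SVM Decomposition Method When Its Sub-problems Have Many Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

With more than two variables in the working set, a sub-problem of the decomposition method for support vector machines may have many solutions. We ask whether it matters which one is returned. We assume a positive semidefinite kernel, the working set selection of $SVM^{light}$, and exact solution of the sub-problems. The objective value then converges linearly whichever solutions are taken, so the assumption that Lin [8] removed for two variables is unnecessary for any working set size. The iterates themselves converge if the solver consistently returns the nearest solution, the lexicographically smallest solution, the minimum norm solution, or the analytic center. They need not converge if it returns the centroid. We show this with sixteen training points, working sets of size four, and a suitable feasible initial point.

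## I. Introduction

Let $x_1,\ldots,x_l$ be training vectors with labels $y_t\in\{1,-1\}$, where both labels occur. A support vector machine (SVM) is trained by solving

$$\min_\alpha\ f(\alpha)=\frac12\alpha^TQ\alpha-e^T\alpha\quad\text{subject to}\quad \alpha\in[0,C]^l,\quad y^T\alpha=0. \tag{1}$$

Here $0<C<\infty$, $e=(1,\ldots,1)^T$, and $Q_{st}=y_sy_t\phi(x_s)^T\phi(x_t)$ for a feature map $\phi$. Thus $Q$ is positive semidefinite but may be singular.

A decomposition method starts from any feasible $\alpha^0$. At iteration $k$ it chooses a working set $B_k$ and solves (1) with the additional constraints

$$\alpha_t=\alpha^k_t\quad\text{for all }t\notin B_k. \tag{2}$$

We write $S_k$ for the solution set of this sub-problem, so $\alpha^{k+1}\in S_k$.

To describe the working sets, define

$$w(\alpha)\equiv\sum_t y_t\alpha_t\phi(x_t),\qquad g_t(\alpha)\equiv-y_t\nabla f(\alpha)_t=y_t-w(\alpha)^T\phi(x_t).$$

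Let $I_{up}(\alpha)$ be the set of indices $t$ for which the bounds allow $y_t\alpha_t$ to increase, and $I_{low}(\alpha)$ the set for which they allow it to decrease. By the Karush-Kuhn-Tucker (KKT) condition, a feasible $\alpha$ is optimal exactly when

$$\gamma(\alpha)\equiv\max\Big\{0,\ \max_{t\in I_{up}(\alpha)}g_t(\alpha)-\min_{t\in I_{low}(\alpha)}g_t(\alpha)\Big\}$$

is zero. In that case the method stops. Otherwise it uses

$$B_k=T_k\cup T_k', \tag{3}$$

where $T_k$ consists of one or more elements of $I_{up}(\alpha^k)$ with the largest values of $g_t(\alpha^k)$, and $T'_k$ consists of one or more elements of $I_{low}(\alpha^k)$ with the smallest values. Ties may be broken arbitrarily. The selection of $SVM^{light}$ [4], as analyzed in [6], takes $q/2$ elements from each side, or fewer if the two sides meet. For $q=2$ it gives the SMO algorithm of Keerthi et al. [5].

Lin [6] proved that every limit point of $\{\alpha^k\}$ is optimal, assuming that all principal sub-matrices of $Q$ of order at most $q$ are positive definite. The assumption supplies a constant $\sigma>0$ such that

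$$f(\alpha^k)-f(\alpha^{k+1})\ge\frac\sigma2\|\alpha^{k+1}-\alpha^k\|^2. \tag{4}$$

In [8] he proved (4) for $q=2$ without the assumption, and left $q>2$ open.

Related results either modify the method or have a different scope. Palagi and Sciandrone [11] avoid the assumption by adding a proximal term to the sub-problem. Takahashi and Nishi [14] prove finite termination for a relaxed optimality condition. The linear rate in [7] needs a positive definite kernel matrix and nondegeneracy, and that of List and Simon [9] needs strict convexity. For singular $Q$, linear rates are known for a method with a different selection and a strictly convex model [15], and for cyclic coordinate descent without the equality constraint [16], [2].

The case $q>2$ raises a question that does not arise in [6] or [8]. In both papers $S_k$ is a single point. In [8] this is because $f$ has nonzero slope along a violating pair, even if it has no curvature there. With larger working sets $S_k$ can be a polytope of positive dimension, and the method is not fully specified until we say which of its points the inner solver returns. Does this choice affect convergence?

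We show that it does not affect the convergence of $f(\alpha^k)$ or $w(\alpha^k)$, which answers the question left in [8]. It does affect the convergence of $\alpha^k$, and two similar choices behave differently. The analytic center of $S_k$, which is the limit of the logarithmic barrier path [13], [10], always gives a convergent sequence. The centroid of $S_k$ does not. We have not found this question considered in earlier work.

## II. Main Results

We assume that $\{\alpha^k\}$ is infinite, since otherwise it ends at an optimum. Let $f^*$ be the optimal value of (1), and set

$$h_k\equiv f(\alpha^k)-f^*,\qquad w^k\equiv w(\alpha^k),\qquad D\equiv\max_{s,t}\|\phi(x_s)-\phi(x_t)\|.$$

The vectors $\phi(x_t)$ span a finite-dimensional space, so there is a matrix $A$ with

$$A\alpha=(w(\alpha),\,e^T\alpha,\,y^T\alpha).$$

The letter $c$ denotes positive constants that depend only on the data of (1) and may change from line to line.

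We first find the form of (4) that holds for every working set. As in [16], the tool is Hoffman's bound [3]: the distance from a point to a nonempty set $\{x\mid Mx\le b\}$ is at most a constant times the norm of its constraint violation, and the constant depends only on $M$.

**Lemma II.1** *There exists $\sigma>0$ with the following property. Let $\alpha$ be feasible, let $B$ be any index set, and let $S$ be the solution set of (1) when the variables outside $B$ are fixed at their values in $\alpha$. For $\bar\alpha\in S$ and $E\equiv f(\alpha)-f(\bar\alpha)$,*

$$\|w(\alpha)-w(\bar\alpha)\|^2\le2E, \tag{5}$$

$$S=\{z\in[0,C]^l\mid Az=A\bar\alpha,\ z_t=\alpha_t\text{ for }t\notin B\}, \tag{6}$$

$$E\ge\frac\sigma2\operatorname{dist}(\alpha,S)^2. \tag{7}$$

*Proof:* We have

$$E=\nabla f(\bar\alpha)^T(\alpha-\bar\alpha)+\tfrac12\|w(\alpha)-w(\bar\alpha)\|^2.$$

The first term is nonnegative by the optimality of $\bar\alpha$, so (5) holds. In particular, $w$ is constant on $S$. Since $f=\frac12\|w\|^2-e^T\alpha$, this gives (6).

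Both $w$ and $f$ are bounded on the feasible set. Hence (5) implies

$$|e^T(\alpha-\bar\alpha)|=\big|\tfrac12\|w(\alpha)\|^2-\tfrac12\|w(\bar\alpha)\|^2-E\big|\le c\sqrt E.$$

Thus $\alpha$ violates the constraints in (6) by at most $c\sqrt E$. Their coefficient matrix depends only on $A$ and $B$, and there are finitely many sets $B$. Hoffman's bound gives (7). ■

A single iteration may make almost no progress if the selected variables are close to their bounds. The next lemma shows that this cannot persist. It is a quantitative version of the counting argument in [6], arranged so that $\alpha^{k+1}-\alpha^k$ need not be small.

**Lemma II.2** *If the working sets satisfy (3), then for every $k$,*

$$\gamma(\alpha^{k+l})\le lD\max_{k\le s\le k+l}\|w^s-w^{k+l}\|. \tag{8}$$

*Proof:* Denote the maximum by $\rho$ and suppose that (8) fails. Sort the values $g_t(\alpha^{k+l})$. Between the minimum over $I_{low}$ and the maximum over $I_{up}$, some two consecutive values differ by more than $D\rho$. Let $H$ be the set of indices above this gap. Each difference $g_a-g_b$ at $\alpha^s$ is within $D\rho$ of its value at $\alpha^{k+l}$, so

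$$g_a(\alpha^s)>g_b(\alpha^s)\quad\text{for } a\in H,\ b\notin H,\ k\le s\le k+l. \tag{9}$$

Define $U_s\equiv I_{up}(\alpha^s)\cap H$ and $L_s\equiv I_{low}(\alpha^s)\setminus H$. Both are nonempty for $s=k+l$. For $k\le s<k+l$, (9) and the KKT condition of the sub-problem give

$$B_s\cap U_{s+1}=\emptyset\quad\text{or}\quad B_s\cap L_{s+1}=\emptyset. \tag{10}$$

Suppose that $U_s$ is empty and $U_{s+1}$ is not. Then iteration $s$ decreases some $y_a\alpha_a$ with $a\in H$ and increases none with index in $H$. Since $y^T\alpha=0$, it increases some $y_b\alpha_b$ with $b\notin H$. Then $a\in B_s\cap U_{s+1}$ and $b\in B_s\cap L_{s+1}$, contrary to (10). The same reasoning applies to $L_s$. Hence $U_s$ and $L_s$ are nonempty for all $k\le s\le k+l$.

Now suppose that the first alternative in (10) holds. Then $U_{s+1}=U_s\setminus B_s$. As this set is nonempty, some element of $I_{up}(\alpha^s)\cap H$ was not selected. By (9) and the definition of $T_s$, we get $T_s\subset U_s$, and therefore $|U_{s+1}|<|U_s|$. Moreover,

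$$B_s\setminus H\subset T'_s\subset I_{low}(\alpha^s),$$

so $L_{s+1}\subset L_s$. The second alternative is symmetric.

Thus $|U_s|+|L_s|$ starts at no more than $l$, decreases $l$ times, and remains positive. This is impossible. ■

**Theorem II.3** *If the working sets satisfy (3), then for any choices $\alpha^{k+1}\in S_k$,*

$$h_{k+l}\le\frac{l^4D^2}{\sigma+l^4D^2}\,h_k\quad\text{for all }k. \tag{11}$$

*Consequently, $\{w^k\}$ converges at a geometric rate and every limit point of $\{\alpha^k\}$ is optimal.*

*Proof:* Let $\alpha$ be feasible, let $\alpha^*$ be its nearest optimum, and put $z_t=y_t(\alpha^*_t-\alpha_t)$. The entries of $z$ sum to zero. Positive entries have indices in $I_{up}(\alpha)$ and negative entries have indices in $I_{low}(\alpha)$. By convexity,

$$f(\alpha)-f^*\le\sum_tg_t(\alpha)z_t\le\tfrac12\gamma(\alpha)\|z\|_1\le\tfrac12\gamma(\alpha)\sqrt l\,\|\alpha-\alpha^*\|.$$

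Using (7) with $B=\{1,\ldots,l\}$, we obtain $f(\alpha)-f^*\le l\gamma(\alpha)^2/(2\sigma)$. On the other hand, (8), (5), and the Cauchy-Schwarz inequality give

$$\gamma(\alpha^{k+l})^2\le2l^3D^2(h_k-h_{k+l}).$$

These two bounds imply (11). The remaining claims follow from the monotonicity of $h_k$ and from (5) with $B=\{1,\ldots,l\}$. ■

We now turn to the sequence $\{\alpha^k\}$ itself. Let $\hat\alpha^k$ be the point of $S_k$ nearest to $\alpha^k$. By (7),

$$\delta_k\equiv\|\hat\alpha^k-\alpha^k\|\le\sqrt{2h_k/\sigma}, \tag{12}$$

so $\delta_k$ tends to zero geometrically. The remaining part of the step, $\alpha^{k+1}-\hat\alpha^k$, lies in the null space of $A$. The objective value gives no information about it.

To study this part we use elementary vectors, which are the nonzero vectors of the null space whose supports are minimal. Let $\mathcal D$ be the finite set of those with unit norm. By Rockafellar's theorem [12], every vector $z$ in the null space is a nonnegative combination of vectors $d\in\mathcal D$ such that $d_tz_t>0$ whenever $d_t\ne0$. Fix such a representation

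$$\alpha^{k+1}-\hat\alpha^k=\sum_{d\in\mathcal D}\lambda^k_d\,d. \tag{13}$$

No cancellation occurs in any coordinate of this sum. Therefore (6) gives

$$\alpha^{k+1}-\sum_d\tau_d\,d\in S_k\quad\text{whenever }0\le\tau_d\le\lambda_d^k\text{ for all }d. \tag{14}$$

The next lemma traps a sequence near one of its limit points by means of a Bregman distance. This device is familiar from the method of random projections [1]. Here there need not be a common fixed point with respect to which the distance decreases, and we use the finiteness of the set of directions instead.

**Lemma II.4** *Let $X$ be compact and convex. Let $R$ be continuously differentiable near $X$ and strictly convex on $X$. Suppose that $z^k\in X$ and*

$$z^{k+1}=z^k+r^k+\sum_d\lambda_d^k\,d,$$

*where $d$ ranges over a fixed finite set, $\lambda^k_d\ge0$, and $\sum_k\|r^k\|<\infty$. If $\nabla R(z^{k+1})^Td\le0$ whenever $\lambda^k_d>0$, then $\{z^k\}$ converges.*

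*Proof:* Define

$$V(z,z')\equiv R(z)-R(z')-\nabla R(z')^T(z-z'),\qquad a_k\equiv\sum_d\lambda^k_d\,|\nabla R(z^{k+1})^Td|,$$

and let $M\equiv\max_X\|\nabla R\|$. The function $V$ is continuous on $X\times X$ and positive when $z\ne z'$. The hypotheses give

$$V(z^k,z^{k+1})+a_k\le R(z^k)-R(z^{k+1})+M\|r^k\|. \tag{15}$$

Summing shows that $\sum_ka_k<\infty$ and $V(z^k,z^{k+1})\to0$. By compactness, $\|z^{k+1}-z^k\|\to0$.

Let $\bar z$ be a limit point. As there are finitely many directions, we can choose $\rho>0$ such that

$$|\nabla R(\bar z)^Td|\le2|\nabla R(z)^Td|\quad\text{for all }d\text{ and all }z\in X\text{ with }\|z-\bar z\|\le2\rho.$$

If $\|z^{k+1}-\bar z\|\le2\rho$, it follows that

$$|\nabla R(\bar z)^T(z^{k+1}-z^k)|\le M\|r^k\|+2a_k.$$

Together with (15), this yields

$$V(z^{k+1},\bar z)\le V(z^k,\bar z)+2M\|r^k\|+a_k. \tag{16}$$

Let $\epsilon>0$ be so small that $V(z,\bar z)<\epsilon$ implies $\|z-\bar z\|\le\rho$. Choose $k_0$ such that $\|z^{k+1}-z^k\|\le\rho$ for $k\ge k_0$ and

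$$V(z^{k_0},\bar z)+\sum_{k\ge k_0}(2M\|r^k\|+a_k)<\epsilon.$$

By induction, (16) applies and $V(z^k,\bar z)<\epsilon$ for every $k\ge k_0$. Since $\epsilon$ can be arbitrarily small, $z^k\to\bar z$. ■

**Theorem II.5** *Let the working sets satisfy (3). Then $\{\alpha^k\}$ converges to an optimum if one of the following rules is used at all iterations.*

*(a) $\alpha^{k+1}$ is the point of $S_k$ nearest to $\alpha^k$. In this case (4) holds and the convergence is geometric.*

*(b) $\alpha^{k+1}$ is the lexicographically smallest point of $S_k$, for a fixed order of the $l$ variables.*

*(c) $\alpha^{k+1}$ minimizes over $S_k$ a fixed function $R$ that is strictly convex on $[0,C]^l$ and continuously differentiable near it. An example is $R(\alpha)=\|\alpha\|^2$.*

*Proof:* Part (a) follows from (7) and (12).

For (b), (14) shows that every $d$ with $\lambda^k_d>0$ has a negative first nonzero entry. Take $v=(1,\epsilon,\ldots,\epsilon^{l-1})^T$ with $\epsilon>0$ small. Since $\mathcal D$ is finite, there is $\beta>0$ with $v^Td\le-\beta$ for all such $d$. Hence

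$$\beta\sum_d\lambda^k_d\le v^T\alpha^k-v^T\alpha^{k+1}+\|v\|\delta_k.$$

Summing over $k$ shows that $\sum_k\|\alpha^{k+1}-\alpha^k\|<\infty$.

For (c), (14) and the minimality of $R(\alpha^{k+1})$ give $\nabla R(\alpha^{k+1})^Td\le0$ whenever $\lambda^k_d>0$. Lemma II.4 applies with $r^k=\hat\alpha^k-\alpha^k$.

In each case the limit is optimal by Theorem II.3. ■

Next we consider the analytic center. Call the $2l$ quantities $\alpha_t/C$ and $1-\alpha_t/C$ the *slacks*, and denote them by $u_1(\alpha),\ldots,u_{2l}(\alpha)$. The analytic center of $S_k$ is the unique point of $S_k$ that maximizes the product of those slacks that are not identically zero on $S_k$.

If $\alpha^{k+1}$ is this point, its optimality condition gives $\sum_su_s(z)/u_s(\alpha^{k+1})\le2l$ for $z\in S_k$, where the sum is over these slacks. Hence

$$u_s(\alpha^{k+1})\ge\frac{u_s(z)}{2l}\quad\text{for all }z\in S_k\text{ and all }s. \tag{17}$$

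Theorem II.5(c) does not apply to this rule. The set of slacks in the product changes with $k$, and their logarithms are unbounded. We therefore first separate the slacks that vanish quickly from the others.

**Theorem II.6** *If the working sets satisfy (3) and $\alpha^{k+1}$ is the analytic center of $S_k$ for every $k$, then $\{\alpha^k\}$ converges to an optimum.*

*Proof:* Call a nonnegative sequence $\{\eta_k\}$ *negligible* if $k^p\eta_k\to0$ for every $p$. The tail sums of a negligible sequence are also negligible.

Let $u^k_{(1)}\ge\cdots\ge u^k_{(2l)}$ be the sorted slacks of $\alpha^k$, and put $u^k_{(2l+1)}=0$. Let $j$ be the largest index for which $\{u^k_{(j)}\}$ is not negligible. It exists because $u^k_{(1)}\ge1/2$. By (11) and (12),

$$\eta_k\equiv u^k_{(j+1)}+u^{k+1}_{(j+1)}+\delta_k/C$$

is negligible. Also, for some $p>0$, we have $u^k_{(j)}\ge k^{-p}$ for infinitely many $k$.

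Take a large such index $k_0$. Let $J$ index the $j$ largest slacks of $\alpha^{k_0}$, and define

$$P(\alpha)\equiv\prod_{s\in J}u_s(\alpha),\qquad m\equiv\tfrac12k_0^{-pj}.$$

Then $P(\alpha^{k_0})\ge2m$. Since slacks lie in $[0,1]$, each slack in $J$ is at least $P$, and $P$ has a Lipschitz constant on $[0,C]^l$ that does not depend on $J$. By increasing $k_0$ we can make $m^{-1}\sum_{k\ge k_0}\eta_k$ as small as we wish. In particular, assume that $(2l+1)\eta_k<m$ for $k\ge k_0$.

Consider any $k\ge k_0$ with $P(\alpha^k)\ge m$. For $s\in J$ we have $u_s(\alpha^k)\ge m>\eta_k$. Applying (17) with $z=\hat\alpha^k$ gives

$$u_s(\alpha^{k+1})\ge\frac{m-\eta_k}{2l}>\eta_k.$$

Thus $J$ indexes the $j$ largest slacks at both $\alpha^k$ and $\alpha^{k+1}$. Every other slack is at most $\eta_k$ at both points.

Let $Z$ be the set of variables having a slack outside $J$. For $t\in Z$, we have just shown that $|\alpha^{k+1}_t-\hat\alpha^k_t|\le c\eta_k$. Split the sum (13) as $v^k+\tilde v^k$, where $v^k$ contains the terms whose direction $d$ has a nonzero entry in $Z$. Since there is no cancellation and $\mathcal D$ is finite,

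$$\|v^k\|\le c\eta_k. \tag{18}$$

By (14), the point

$$z=\alpha^{k+1}-\tilde v^k=\hat\alpha^k+v^k$$

belongs to $S_k$. It agrees with $\alpha^{k+1}$ on $Z$, so the two points have the same slacks outside $J$. The maximality of the analytic center therefore gives $P(\alpha^{k+1})\ge P(z)$. By (12) and (18),

$$P(\alpha^{k+1})\ge P(\alpha^k)-c\eta_k. \tag{19}$$

The constant in (19) does not depend on $k_0$, so we may assume that $c\sum_{k\ge k_0}\eta_k\le m$. By induction, $P(\alpha^k)\ge m$ for all $k\ge k_0$, and all the above estimates hold from $k_0$ on.

Each variable in $Z$ now converges to a bound, because one fixed slack of it tends to zero. The other variables remain in $[mC,(1-m)C]$. Apply Lemma II.4 to these other variables, with

$$R(\alpha)=-\sum_{t\notin Z}\big(\log\alpha_t+\log(C-\alpha_t)\big).$$

For $r^k$ take the corresponding coordinates of $\hat\alpha^k-\alpha^k+v^k$. Their norms are summable by (12) and (18). For the directions take those in $\tilde v^k$. They vanish on $Z$, so (14) and the maximality of the center give $\nabla R(\alpha^{k+1})^Td\le0$ whenever $\lambda_d^k>0$.

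Hence $\{\alpha^k\}$ converges, and its limit is optimal by Theorem II.3. ■

## III. An Example of Non-convergence

Call a solver a *midpoint solver* if it returns the midpoint of $S_k$ whenever $S_k$ is a segment. Examples are the solvers that return the centroid of $S_k$ or the center of its smallest enclosing ball. The analytic center is not of this kind, since it also depends on bounds that are not reached at either end of the segment.

**Theorem III.1** *There is a problem (1) with sixteen points in $R^7$, the linear kernel, and $C=1$, together with a feasible $\alpha^0$, on which the $SVM^{light}$ selection with $q=4$ and any midpoint solver produces a sequence $\{\alpha^k\}$ that does not converge. Every working set is uniquely determined.*

*Proof:* We use three regular pentagons, which the method will visit in turn. Identify $R^6$ with $\mathbb C^3$, with inner product $\operatorname{Re}(v^*v')$. Pentagon indices $r$ are taken modulo 3 and vertex indices $t$ modulo 5.

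**The data.** Let $\omega=\exp(2\pi i/5)$ and $\zeta=\omega/10$. The real-linear map $\mu\mapsto\mu\zeta+\bar\mu$ satisfies $|\mu\zeta+\bar\mu|\ge0.9|\mu|$, so it is invertible. Hence there is $\mu$ with

$$\zeta^2+\mu\zeta+\bar\mu=0,\qquad|\mu|\le1/90. \tag{20}$$

Define a $3\times3$ matrix by $G_{rr}=1$, $G_{r,r-1}=\mu$, and $G_{r,r+1}=\bar\mu$. It is Hermitian and positive definite, so there are $v_0,v_1,v_2\in\mathbb C^3$ with $v_r^*v_s=G_{rs}$. For a small $\eta>0$, put

$$s_k\equiv i\eta\zeta^k,\qquad b\equiv G^{-1}(-s_0,\ \bar\mu s_{-1},\ 0)^T.$$

Then $b\ne0$ and $\|b\|=O(\eta)$. All constants in $O(\cdot)$ below are independent of $k$ and $\eta$.

The fifteen positive points and the one negative point are

$$x_{r,t}=(\omega^tv_r,\ 1),\qquad x_-=\Big(-2\sum_rb_rv_r,\ -1\Big).$$

Start from $\alpha_{r,t}=1/30$ and $\alpha_-=1/2$. Define

$$\xi_r\equiv b_r+\sum_t\alpha_{r,t}\omega^t,\qquad\rho\equiv G\xi.$$

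At any feasible point with $\alpha_-=1/2$ we have $w=(\sum_r\xi_rv_r,\,1)$, and therefore

$$f=\tfrac12\xi^*G\xi-\tfrac12,\qquad g_{r,t}=-\operatorname{Re}(\omega^{-t}\rho_r),\qquad g_-=2\operatorname{Re}(b^*\rho). \tag{21}$$

**A candidate sequence.** We first define a sequence while ignoring the bounds, and then verify that the method generates it.

Step $k$ changes only the four variables $\alpha_{k,t}$ with $t\not\equiv k\pmod5$. It preserves their sum and adds $s_k$ to $\xi_k$. Four vertices of a pentagon affinely span its plane, so these requirements define a line. The direction of this line is

$$d^k_t=\sin\big(4\pi(t-k)/5\big).$$

Indeed, $d^k_k=0$, $\sum_td^k_t=0$, and $\sum_td^k_t\omega^t=0$. Let $\alpha^{k+1}$ be the unique point of the line with

$$\alpha^{k+1}_{k,k+2}=\alpha^{k+1}_{k,k-2}. \tag{22}$$

Before step $k$ we have

$$\rho_k=-s_k,\qquad\rho_{k+1}=\bar\mu s_{k-1},\qquad\rho_{k+2}=0. \tag{23}$$

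For $k=0$ this is the definition of $b$. Step $k$ changes these three values to $0$, $\bar\mu s_{k-1}+\mu s_k$, and $\bar\mu s_k$. The second equals $-s_{k+1}$ by (20), so (23) follows by induction.

**The sequence stays near its initial point.** Fix a pentagon $r$. The vector $(\alpha_{r,t}-1/30)_t$ has sum zero. Write it as $u'+u''$, where $u'$ lies in the span of $\cos(2\pi t/5)$ and $\sin(2\pi t/5)$, and $u''$ lies in the span of $\cos(4\pi t/5)$ and $\sin(4\pi t/5)$.

The vector $u'$ is determined linearly by $\xi_r-b_r$. Since $\sum_{k\ge0}|s_k|\le2\eta$, it is always $O(\eta)$.

The second plane has an orthogonal basis consisting of $d^k$ and $p^k\equiv(\cos(4\pi(t-k)/5))_t$. When $k\equiv r\pmod3$, step $k$ changes $u''$ by a multiple of $d^k$ plus $O(\eta)$. The entries at $k+2$ and $k-2$ are equal in $p^k$, and are opposite and nonzero in $d^k$. Thus (22) forces the new component along $d^k$ to be $O(\eta)$. The update has the form

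$$u''\ \mapsto\ \Pi_ku''+O(\eta),$$

where $\Pi_k$ is the orthogonal projection onto the line spanned by $p^k$. For successive visits to this pentagon,

$$\|\Pi_{k+3}\Pi_k\|=|\cos(12\pi/5)|<1.$$

Since $u''=0$ initially, it is $O(\eta)$ at all iterations. We can therefore fix $\eta$ so small that

$$\|b\|\le\tfrac15\quad\text{and}\quad\tfrac9{300}\le\alpha^k_{r,t}\le\tfrac{11}{300}\quad\text{for all }k,r,t. \tag{24}$$

**The method generates this sequence.** By (24), every index is in both $I_{up}(\alpha^k)$ and $I_{low}(\alpha^k)$. From (21) and (23),

$$g_{k,t}(\alpha^k)=|s_k|\sin\big(2\pi(t-k)/5\big).$$

Two of these values exceed $|s_k|/2$, two are below $-|s_k|/2$, and the value at $t=k$ is zero. On the other pentagons, $|g_{r,t}|\le|\mu||s_{k-1}|\le|s_k|/9$. Finally, $|g_-|\le2\|b\|\|\rho\|<|s_k|/2$. The working set is therefore exactly the four variables used in step $k$.

By (21), the sub-problem objective depends on these variables only through $\xi_k$. Without the bounds, it is minimized by adding $-\rho_k=s_k$ to $\xi_k$. The resulting line contains the feasible point $\alpha^{k+1}$, so $S_k$ is its intersection with the box.

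The entries of $d^k$ have magnitude $\sin(2\pi/5)>0.95$ at $k\pm2$, and magnitude $\sin(4\pi/5)<0.59$ at $k\pm1$. Since $11/0.95<9/0.59$, (24) shows that the segment ends in one direction when $\alpha_{k,k+2}$ reaches zero, and in the other when $\alpha_{k,k-2}$ does. By (22), $\alpha^{k+1}$ is its midpoint.

**The sequence does not converge.** Suppose that $\alpha^k\to\bar\alpha$. Every pair of residues modulo 3 and modulo 5 occurs infinitely often. Hence (22) gives $\bar\alpha_{r,t+2}=\bar\alpha_{r,t-2}$ for all $r$ and $t$. The five weights on each pentagon are then equal, so $\xi=b$ at $\bar\alpha$. But (23) shows that $\rho\to0$, and hence $\xi\to0$. This contradicts $b\ne0$. ■

## IV. Conclusion

For positive semidefinite kernels and the selection (3), positive definiteness of the sub-matrices is unnecessary for any working set size. Without it, convergence of the dual variables depends on the inner solver. The four rules in Theorems II.5 and II.6 ensure convergence, and midpoint solvers do not.

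Our results concern exact solutions of the sub-problems. They do not cover shrinking, or working sets that retain indices from earlier iterations without satisfying (3). We obtain a rate for $\{\alpha^k\}$ only when the nearest solution is used. It remains open to characterize all solvers for which the iterates always converge.
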